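# The Synaptic Memory Needed for Sparse Recovery and a Parameter-Free Network That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much a decoder must remember about its sensing matrix in order to identify sparse mixtures. For Gaussian matrices and equal amplitudes, we find the sharp asymptotic trade-off between sensors, noise and memory. In particular, identifying $s$ out of $N$ components requires $(1-o(1))N\log_2\binom Ns$ stored bits, even with unlimited noise-free sensors and unlimited computation. We show that the discontinuous non-negative least squares network of Arts et al. comes arbitrarily close to the least possible memory at every noise level. It suffices to keep the positions of its strongest synapses and to replace the others by a common baseline. The proof rests on an exact description of the network for sub-Gaussian weights, pruned or not. Within a time independent of the problem size, its output approaches the true signal, soft-thresholded at a level which the network finds by itself. Finally, we prove that no choice of the regularization parameter lets non-negative basis pursuit denoising improve on the network to first order.

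## I. Introduction

The cost of sparse recovery is usually counted in measurements, while the decoder is granted perfect knowledge of the sensing matrix. For a physical decoder, this knowledge can be the larger expense. A nervous system with $M$ receptor types that distinguishes $N$ odorants has to represent $MN$ affinities in its synapses.

Arts et al. [1] modeled the olfactory bulb by a network of non-negative integrators which solves a non-negative least squares (NNLS) problem. Their simulations produced two observations. The network keeps working after many of its weakest synapses are removed. Moreover, it has no regularization parameter and yet performs about as well as non-negative basis pursuit denoising (NNBPDN) tuned with knowledge of the true signal. Existing guarantees for NNLS [2]–[4] hold up to constants and assume exact weights. They do not decide whether tuning could help, or whether another circuit could manage with fewer synapses.

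Our contributions are the following. Consider Gaussian affinities, $M=2\delta s\log(N/s)$ sensors, a noise-to-signal ratio $\nu$ and a memory of $\beta Ns\log(N/s)$ nats. We show that equal-amplitude mixtures of $s$ odorants can be identified if

$$\Gamma(\delta,\beta)=\delta\log\frac{1+\nu}{e^{-\beta/\delta}+\nu}\tag{1}$$

exceeds one, and cannot be identified if it is below one. The converse covers every way of compressing the matrix and every algorithm. Over all numbers of sensors, the least memory is $\beta=1+\nu$. Thus, even without noise, a decoder must store as much per odorant as it takes to name an entire mixture. We then prove that the network of [1] approaches this value under strong pruning, provided that a common baseline is retained. For this purpose we compute its output exactly to first order. The same computation shows that the best regularization parameter for NNBPDN is asymptotically zero.

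Section II collects background, and Section III defines the network and states its limiting behavior. The proof is given in Section IV. Section V establishes the memory limit for olfactory mixtures. Section VI contains the comparison with NNBPDN and discusses related work. Section VII concludes.

## II. Background

### A. Non-Negative Sparse Approximation

Given an input $u\in\mathbb R^M$ and weights $W\in\mathbb R^{M\times N}$, NNBPDN is the problem

$$\underset{x\ge0}{\text{minimize}}\quad\tfrac12\|u-Wx\|^2+\alpha\|x\|_1 .\tag{2}$$

NNLS is the case $\alpha=0$. For Gaussian measurements and $s\ll N$, noise-free $\ell_1$ recovery of an $s$-sparse vector needs about $2s\log(N/s)$ measurements [5]. This is the unit in which $\delta$ counts sensors.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or the operator norm. The positive part $[x-c]^+$ and the minimum $x\wedge c$ act entrywise.

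### B. Random Matrices and Information Measures

Let $X\in\mathbb R^{M\times k}$ have independent, centered, uniformly sub-Gaussian entries. Let $U\in\mathbb R^{M\times k'}$ be fixed with $\|U\|\le2\sqrt M$. The Bernstein and Hoeffding inequalities on $1/4$-nets [6, Ch. 4] give a constant $c_1>0$ such that, for all $\tau>0$,

$$\begin{aligned}
\Pr\big[\|X^TX-\mathrm E X^TX\|>\tau M\big]&\le2\cdot9^{k}e^{-c_1\min(\tau,\tau^2)M},\\
\Pr\big[\|U^TX\|>\tau M\big]&\le2\cdot9^{k+k'}e^{-c_1\tau^2M}.
\end{aligned}\tag{3}$$

If the entries of a vector $z$ are sorted by magnitude and cut into blocks $z^1,z^2,\dots$ of length $k$, then

$$\sum_i\|z^i\|\le\|z\|+\|z\|_1/\sqrt k .\tag{4}$$

For $Y\in\mathbb R^M$, let $\mathcal N(Y|T)=e^{2h(Y|T)/M}/(2\pi e)$ be the conditional entropy power. Adding independent Gaussian noise of variance $\sigma^2$ per entry increases it by at least $\sigma^2$ [7].

The strong functional representation lemma [8] concerns random variables $G,V$ with $I=I(G;V)<\infty$. It provides a variable $Z'$, independent of $G$, such that $V$ is a function of $(G,Z')$ and $H(V|Z')\le I+\log(I+1)+O(1)$.

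Finally, let $D(\cdot)$ denote relative entropy with respect to the standard Gaussian law. Let $X\in\mathbb R^{M\times n}$ have a bounded density relative to that law. If $v$ is a random unit vector with finitely many values and $\mathrm E\,vv^T=I/n$, then

$$\mathrm E_v\,D(Xv)\le D(X)/n ,\tag{5}$$

where $D(Xv)$ is evaluated for fixed $v$. This is an entropy form of the Brascamp–Lieb inequality [9], [10]. Its proof is recalled in the Appendix.

## III. System Model

We study the network of [1], started at $x(0)=0$:

$$\dot x_i=\begin{cases}\tilde x_i,&x_i>0,\\ [\tilde x_i]^+,&x_i=0,\end{cases}\qquad\tilde x=\tfrac1MW^T(u-Wx).\tag{6}$$

The factor $1/M$ replaces the column normalization of [1] and gives a single neuron a time constant of order one. System (6) is the gradient flow of $\Phi(x)=\|u-Wx\|^2/(2M)$ on the non-negative orthant. It has a unique solution, which converges to an NNLS minimizer [11], [12].

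The input is $u=Ax_0+\eta$. We distinguish the affinities $A$ of the sensors from the weights $W$ which the network has stored:

$$A=\mu\mathbf 1\mathbf 1^T+G,\qquad W=\frac\mu\chi\mathbf 1\mathbf 1^T+\rho V .\tag{7}$$

The pairs $(G_{ij},V_{ij})$ are i.i.d. with a fixed sub-Gaussian law. Both components have mean zero and variance one, and their correlation is $\rho>0$. The factor $\rho$ in (7) only fixes the scale of $W$. The constants satisfy $\mu>0$ and $\chi\ge1$.

Exact weights have $\rho=\chi=1$. If each weight is the conditional mean of its affinity given a stored label, then still $\chi=1$. Setting the smaller half of the weights to zero and rescaling gives $(\rho^2,\chi)\approx(0.86,1.9)$ for the rectangular model of [1]. For its Gaussian model, the values are $(0.72,5.9)$.

The signal $x_0\ge0$ has a support $\mathcal S$ of size $s$, bounded entries and $\|x_0\|^2=s$. The noise is independent of $(G,V)$. It equals $\sqrt{\nu s}$ times a vector of i.i.d. entries with a fixed, standardized sub-Gaussian law, where $\nu\ge0$. Define

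$$K=\frac Ns,\qquad\theta=\sqrt{2\log K},\qquad\delta=\frac M{s\theta^2},\qquad\omega^2=\frac{1+\nu}{\rho^2}-1 .$$

We let $s,K\to\infty$ with $\log\log N=o(s)$, and write w.h.p. for "with probability tending to one". For the network we assume that $\omega>0$ and that $\delta$ converges to a limit in $(1,\infty)$.

Let $c>0$ solve

$$\delta c^2=\omega^2+\tfrac1s\|x_0\wedge c\|^2 .\tag{8}$$

There is exactly one solution, since the right side divided by $c^2$ decreases strictly from $\infty$ to $0$. We also assume

$$(\chi-1)\|x_0\|_1+\|x_0\wedge c\|_1\le\delta sc ,\tag{9}$$

which holds automatically if $\chi=1$.

**Theorem 1.** *For every $\varepsilon>0$ there is a time $T$, independent of the problem size, such that w.h.p.*

$$\big\|x-[x_0-c]^+\big\|^2\le\varepsilon s\qquad\text{and}\qquad\big|\|x\|_1-\chi\|x_0\|_1\big|\le\varepsilon s$$

*hold for $x=x(t)$ at all $t\ge T$, and for every NNLS minimizer $x$.*

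The common mode of the input thus fixes the total activity. The network shrinks the true components by $c$ and spreads the remaining activity so thinly that it carries no energy. It does so without knowing $s$ or $\nu$.

## IV. Convergence Analysis

We first describe a candidate for the equilibrium and then study the columns outside the support. Next, we show that every point with a nearly minimal residual lies close to the candidate. The convergence time follows last.

Let $v_j$ denote the columns of $V$, and put $\ell=\chi\|x_0\|_1$ and $\xi=((G-\rho V)x_0+\eta)/\rho$. The entries of $\xi$ are i.i.d. with variance $s\omega^2$, and $\mathrm E\,\xi_iV_{ij}=0$. By (7), we have $u-Wx=\rho\,r(x,b(x))$, where

$$r(x,b)=\xi-V(x-x_0)-b\mathbf 1,\qquad b(x)=\frac\mu{\chi\rho}(\mathbf 1^Tx-\ell).\tag{10}$$

For use in Section VI we carry along a fixed offset $\zeta$ with $|\zeta|\le\zeta_0$. Theorem 1 needs only $\zeta=0$. Constants in $O(\cdot)$ depend only on the model and on $\zeta_0$. Random $o(\cdot)$ terms are meant in probability. Note that $s=o(M)$ and that $\sqrt{Ms}$ is of order $\theta s$.

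### A. Candidate Equilibrium Point

Let $c_\zeta\ge c$ solve (8) with $\omega^2+\zeta^2$ in place of $\omega^2$. It is bounded and bounded away from zero. Define

$$x^\circ=[x_0-c_\zeta]^+,\qquad L=\ell-\|x^\circ\|_1,\qquad R=\theta(\delta sc_\zeta-L).$$

Then $0\le L=O(s)$. Since $\delta sc-\|x_0\wedge c\|_1$ increases with $c$, condition (9) gives $0\le R=O(\theta s)$. Finally, put

$$y=r(x^\circ,\zeta\sqrt s),\qquad q=y/\|y\|,\qquad\theta_j=q^Tv_j,\qquad U=[V_{\mathcal S},\mathbf 1].$$

**Lemma 1.** *We have $\|y\|=(1+o(1))\delta s\theta c_\zeta$, $\ \theta\|q\|_\infty=o(1)$, $\ \|U^TU-MI\|=o(M)$ and*

$$\sum_{j\in\mathcal S}\Big(\theta_j-\theta\,\frac{x_{0j}\wedge c_\zeta}{c_\zeta}\Big)^2=o(\theta^2s).\tag{11}$$

*If $\zeta=0$, then $q^T\mathbf 1$ is bounded in probability.*

*Proof.* The entries of $y=\xi+V(x_0\wedge c_\zeta)-\zeta\sqrt s\,\mathbf 1$ are i.i.d. with sub-Gaussian norm $O(\sqrt s)$. By the definition of $c_\zeta$, their second moment is $\delta sc_\zeta^2$. Chebyshev's inequality gives the first claim. The second follows because w.h.p. $\|y\|_\infty=O(\sqrt{s\log M})$, and $\log M=o(s)$. The third follows from (3).

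For $j\in\mathcal S$, the product $V_{ij}y_i$ has mean $x_{0j}\wedge c_\zeta$ and variance $O(s)$. Hence

$$\mathrm E\big\|V_{\mathcal S}^Ty-M(x_0\wedge c_\zeta)_{\mathcal S}\big\|^2=O(Ms^2).$$

Since $\|y\|^2$ is of order $Ms$ and $\theta\to\infty$, this yields (11). For $\zeta=0$, we have $\mathrm E(\mathbf 1^Ty)^2=O(Ms)$, which gives the last claim. ∎

### B. Columns Outside the Support

The columns $v_j$ with $j\notin\mathcal S$ are independent of $q$ and $U$. We condition on $q$ and $U$, and use only that $\|q\|=1$, $\theta\|q\|_\infty\to0$ and $\|U^TU-MI\|=o(M)$.

**Lemma 2.** *For each $\tau\in(0,1)$ there is $\gamma\in(0,1/4)$ such that the following hold w.h.p.*

*(i) Some probability vector $w$ supported outside $\mathcal S$ satisfies $\|Vw-\theta q\|\le\tau\theta$ and $\|w\|^2\le\tau/s$.*

*(ii) $\sum_{j\notin\mathcal S}\big([\theta_j-(1+\tau)\theta]^+\big)^2\le s$.*

*(iii) Let $\mathcal J=\{j\notin\mathcal S:\theta_j\ge(1-\gamma)\theta\}$, and let $\mathcal J'$ contain the other indices outside $\mathcal S$. For all $z\in\mathbb R^N$ and $b'\in\mathbb R$, with $\Delta^2=\|z\|^2+b'^2$,*

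$$\frac1M\big\|Vz+b'\mathbf 1-\theta(\mathbf 1^Tz_{\mathcal J})q\big\|^2\ge\Delta^2-\tau\Big(3\Delta+\frac{\|z_{\mathcal J}\|_1}{\sqrt s}+\frac{\|z_{\mathcal J'}\|_1}{\sqrt{\gamma s}}\Big)^2 .$$

*Proof.* Let $\Lambda(\lambda)=\log\mathrm Ee^{\lambda V_{11}}$. For $0\le a\le\theta$, let $P_a$ be the law of a column reweighted by the density

$$f_a(v)=\exp\big(a\,q^Tv-\psi(a)\big),\qquad\psi(a)=\sum_i\Lambda(aq_i).$$

Since $a\|q\|_\infty\to0$, Taylor expansion gives $\psi(a)=(1+o(1))a^2/2$. Under $P_a$ the entries are independent, with means $(1+o(1))aq_i$ and variances $1+o(1)$, uniformly in $i$. They remain uniformly sub-Gaussian by the Cauchy–Schwarz inequality.

(i) We use truncated importance sampling, as in [13]. Put $a=(1-\tau/2)\theta$ and $\mathcal E=\{f_a\le K^{1-\tau/2}\}$. Under $P_a$, the variable $\log f_a$ has mean $(1+o(1))(1-\tau/2)^2\log K$ and variance $O(\log K)$. Thus $P_a(\mathcal E)\to1$. For $j\notin\mathcal S$ define

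$$\tilde w_j=\frac{f_a(v_j)\,1_{\mathcal E}(v_j)}{N-s}.$$

Then $\mathrm E\,\mathbf 1^T\tilde w\to1$ and $\mathrm E\|\tilde w\|^2\le K^{1-\tau/2}/(N-s)=o(1/s)$. The latter also bounds the variance of $\mathbf 1^T\tilde w$.

The covariance matrix under $P_a$ has bounded norm. Therefore

$$\mathrm EV\tilde w=\mathrm E_a[v1_{\mathcal E}]=P_a(\mathcal E)\,\mathrm E_av+O(1)=aq+o(\theta)$$

in norm. Moreover,

$$\mathrm E\|V\tilde w-\mathrm EV\tilde w\|^2\le\frac{K^{1-\tau/2}}{N-s}\,\mathrm E_a\|v\|^2=o(M/s)=o(\theta^2).$$

Hence $w=\tilde w/\mathbf 1^T\tilde w$ has the required properties.

(ii) For large sizes and all $t\ge0$, Chernoff's bound with parameter $\theta$ gives

$$\Pr[\theta_j\ge(1+\tau)\theta+t]\le K^{-1}e^{-\theta t}.$$

The sum in (ii) therefore has expectation at most $2s/\theta^2=o(s)$.

(iii) Put $k=\lceil\gamma s\rceil$. Take disjoint sets $\mathcal T_1,\mathcal T_2$ outside $\mathcal S$ with $|\mathcal T_1|\le2s$ and $|\mathcal T_2|\le2k$, and form

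$$X=[\,U,\ V_{\mathcal T_1}-\theta q\mathbf 1^T,\ V_{\mathcal T_2}\,].$$

Call the pair of sets *bad* if $\|X^TX-MI\|>\tau M$.

Suppose first that the columns in $\mathcal T_1$ have law $P_\theta$. Then the middle block differs from its centered version by a matrix of norm $o(\theta\sqrt s)=o(\sqrt M)$. As $X$ has $O(s)=o(M)$ columns, (3) shows that the pair is bad with probability at most $e^{-c_2\tau^2M}$. Here $c_2\in(0,1)$ does not depend on $\gamma$.

For $j\in\mathcal J$ and large sizes, $f_\theta(v_j)\ge e^{(1-\gamma)\theta^2-\psi(\theta)}\ge K^{1-3\gamma}$. Under the original law, it follows that

$$\Pr[\mathcal T_1\subset\mathcal J\text{ and the pair is bad}]\le K^{-(1-3\gamma)|\mathcal T_1|}\,e^{-c_2\tau^2M}.$$

Summed over $\mathcal T_1$, the first factor gives at most $K^{6\gamma s}(1+1/K)^N\le K^{6\gamma s}e^s$. There are at most $(eN/2k)^{2k}\le K^{3\gamma s}$ sets $\mathcal T_2$. Since $s\log K\le M/2$, the choice $\gamma=c_2\tau^2/9$ ensures that w.h.p. no pair with $\mathcal T_1\subset\mathcal J$ is bad.

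Now split $(z,b')$ into the piece $(z_{\mathcal S},b')$, sorted blocks of length $s$ in $\mathcal J$, and sorted blocks of length $k$ in $\mathcal J'$. Any two pieces are supported on a matrix $X$ that is not bad. Expanding the square shows that the left side of (iii) differs from $\Delta^2$ by at most $\tau$ times the squared sum of the norms of the pieces. Inequality (4) completes the proof. ∎

### C. Stability

Call a pair $(x,b)$ *$\varepsilon'$-admissible* if

$$x\ge0,\qquad|\mathbf 1^Tx-\ell|\le\varepsilon's,\qquad\|r(x,b)\|\le R+\varepsilon'\theta s .$$

For $\zeta\ne0$, we additionally require $b=\zeta\sqrt s$. The admissible pairs form a convex set.

**Lemma 3.** *(a) For each $\varepsilon'>0$, w.h.p. there is an $\varepsilon'$-admissible pair $(x^*,\zeta\sqrt s)$ with $\mathbf 1^Tx^*=\ell$, $\|x^*-x^\circ\|\le\varepsilon'\sqrt s$ and $\|Vx^*\|=O(\theta s)$.*

*(b) For each $\varepsilon\in(0,1)$ there is $\varepsilon'\in(0,\varepsilon)$, the same for all $|\zeta|\le\zeta_0$, such that w.h.p. every $\varepsilon'$-admissible pair satisfies*

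$$\|x-x^\circ\|^2+(b-\zeta\sqrt s)^2\le\varepsilon s .$$

*Proof.* (a) Take $x^*=x^\circ+Lw$ with $w$ from Lemma 2(i). Its residual $y-LVw$ has norm at most

$$\big|\|y\|-\theta L\big|+\tau\theta L=R+o(\theta s)+O(\tau)\theta s .$$

Also $\|Lw\|=O(\sqrt{\tau s})$ and $\|Vx^*\|\le\|U\|\|x^\circ\|+2\theta L=O(\theta s)$. It remains to choose $\tau$ small.

(b) Fix a small $\tau$, take $\gamma$ from Lemma 2 and put $\varepsilon'=\tau\gamma^2$. For an admissible pair write $z=x-x^\circ$, $b'=b-\zeta\sqrt s$ and $\Delta^2=\|z\|^2+b'^2$. Then $z\ge0$ outside $\mathcal S$, $\|z\|_1=O(s)$ and $|\mathbf 1^Tz-L|\le\varepsilon's$. Assume first that $\Delta\le\sqrt s$.

The residual $r=y-Vz-b'\mathbf 1$ satisfies

$$q^Tr=\big(\|y\|-\theta\,\mathbf 1^Tz\big)-b'q^T\mathbf 1+\sum_j(\theta-\theta_j)z_j .$$

By Lemma 1, the first term is $R+O(\varepsilon')\theta s$. The second is $o(\theta s)$, because $b'=0$ unless $\zeta=0$. We bound the sum in three parts.

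- On $\mathcal S$, (11) turns it into $\theta\sum_j[1-x_{0j}/c_\zeta]^+z_j+o(\theta s)$. Each summand is non-negative, since $x_{0j}<c_\zeta$ implies $z_j=x_j$.
- On $\mathcal J$, it is at least $-\varepsilon'\theta\|z\|_1-\sqrt s\,\Delta$, by Lemma 2(ii) with $\varepsilon'$ in place of $\tau$.
- On $\mathcal J'$, it is at least $\gamma\theta\|z_{\mathcal J'}\|_1$.

Together, these estimates give

$$R+\varepsilon'\theta s\ \ge\ \|r\|\ \ge\ q^Tr\ \ge\ R+\gamma\theta\|z_{\mathcal J'}\|_1-O(\varepsilon')\theta s .$$

Hence $\|z_{\mathcal J'}\|_1=O(\tau\gamma s)$. As $0\le R=O(\theta s)$, we also obtain

$$\|r-Rq\|^2=\|r\|^2-2R\,q^Tr+R^2=O(\varepsilon')\theta^2s^2 .$$

Thus $Vz+b'\mathbf 1=y-r$ lies within $O(\sqrt\tau)\theta s$ of $\theta Lq$. Moreover, $L-\mathbf 1^Tz_{\mathcal J}=\mathbf 1^Tz_{\mathcal S}+O(\tau s)$ and $|\mathbf 1^Tz_{\mathcal S}|\le\sqrt s\,\Delta$. Therefore

$$\big\|Vz+b'\mathbf 1-\theta(\mathbf 1^Tz_{\mathcal J})q\big\|^2\le\theta^2s\big(\Delta^2+O(\sqrt\tau)s\big).$$

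By Lemma 2(iii), the same quantity is at least $\delta\theta^2s(\Delta^2-O(\tau)s)$. It follows that $(\delta-1)\Delta^2=O(\sqrt\tau)s$, so $\Delta^2\le\varepsilon s$ for small $\tau$.

In particular, no admissible pair has $\Delta=\sqrt s$. By (a), some admissible pair has $\Delta<\sqrt s$. Convexity therefore excludes $\Delta>\sqrt s$. ∎

### D. Convergence Time

*Proof of Theorem 1.* Let $\zeta=0$. Take $\varepsilon'$ from Lemma 3(b), and take $x^*$ from Lemma 3(a) with $\varepsilon'/2$. Along (6), the function $\Phi$ does not increase, and

$$\frac{d}{dt}\,\frac12\|x-x^*\|^2\le-\nabla\Phi(x)^T(x-x^*)\le\Phi(x^*)-\Phi(x).$$

Integration gives $\Phi(x(t))\le\Phi(x^*)+\|x^*\|^2/(2t)$. Since $b(x^*)=0$ and $M\|x^*\|^2=O(\theta^2s^2)$, there is a constant $T$ such that

$$\|r(x,b(x))\|\le R+\varepsilon'\theta s\tag{12}$$

for $x=x(t)$ and all $t\ge T$. Every NNLS minimizer satisfies (12) as well.

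By convexity, (12) holds on the whole segment from $x^*$ to $x$. If $|\mathbf 1^Tx-\ell|$ exceeded $\varepsilon's$, some point of this segment would have deviation exactly $\varepsilon's$. It would be admissible with $|b|=\mu\varepsilon's/(\chi\rho)>\sqrt s$, contradicting Lemma 3(b). Hence $(x,b(x))$ is admissible, and both claims follow. ∎

## V. Application: Olfactory Mixture Decomposition

We now compare the network with all possible decoders. We state the results first, then prove the memory limit, and finally evaluate the pruned network.

### A. Model Description

Let $G$ and $\eta$ be Gaussian, and let $x_0=1_{\mathcal S}$ for a uniformly random set $\mathcal S$ of $s$ odorants. A *decoder* consists of a discrete description $F=F(A)$ and a map $(u,F)\mapsto\hat{\mathcal S}$. The description may depend on all entries of $A$ jointly. The *memory* of the decoder is the entropy $B=H(F)$, so a device with $n$ bits of storage has $B\le n\log2$. A sequence of decoders *succeeds* if $|\hat{\mathcal S}\triangle\mathcal S|/s\to0$ in probability.

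**Theorem 2.** *(a) For all $M$ and $1\le s<N$, every decoder with $|\hat{\mathcal S}|=s$ satisfies*

$$\mathrm E|\hat{\mathcal S}\cap\mathcal S|\,\log K-s\log2\ \le\ \frac M2\log\frac{1+\nu}{e^{-2B/(M(N-1))}+\nu}\ \le\ \frac B{(1+\nu)(N-1)} .\tag{13}$$

*(b) Let $s,K\to\infty$ with $M/(2s\log K)\to\delta\in(0,\infty)$, and allow a memory of at most $\beta Ns\log K$. If $\Gamma(\delta,\beta)<1$, no decoder succeeds. If $\Gamma(\delta,\beta)>1$, some decoder succeeds.*

To prune the network, fix $p\in(0,1)$ and let $g_p$ satisfy $\Pr[G_{11}>g_p]=p$. With $\varphi$ the standard normal density, set

$$W_{ij}=\begin{cases}\mu+\varphi(g_p)/p,&G_{ij}>g_p,\\ \mu-\varphi(g_p)/(1-p),&\text{otherwise.}\end{cases}\tag{14}$$

These weights are positive for small $p$. The matrix $W$ is a constant baseline plus equal synapses at a fraction $p$ of the positions. The baseline needs only the sums $\mathbf 1^Tx$ and $\mathbf 1^T(u-Wx)$, that is, two pooling units with fixed connections. We read out the equilibrium $x$ by the parameter-free rule

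$$\hat{\mathcal S}=\big\{j:\ x_j>\|x\|^2/(2\|x\|_1)\big\}.\tag{15}$$

**Theorem 3.** *Let $s,K\to\infty$ with $\log\log N=o(s)$. If $\beta<1+\nu$, no decoder with memory at most $\beta Ns\log K$ succeeds, whatever the number of sensors. If $\beta>1+\nu$, there are constants $p$ and $\delta$ for which the network (6), (14), (15) has positive weights and succeeds within this memory.*

### B. Converse

*Proof of Theorem 2(a).* Let the columns of $Q$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. Put

$$X=GQ,\qquad Z=G\mathbf 1,\qquad s'=s(1-s/N),\qquad v=Q^T1_{\mathcal S}/\sqrt{s'} .$$

Then $X$ is standard Gaussian and independent of $Z$. The vector $v$ has unit length, and $\mathrm E\,vv^T=I/(N-1)$ by symmetry. The input can be written as

$$u=\mu s\mathbf 1+(s/N)Z+Y,\qquad Y=\sqrt{s'}\,Xv+\eta .$$

Given $(F,Z)$, the density of $X$ relative to the Gaussian law is a normalized indicator function. Its relative entropy averages to $H(F|Z)\le B$. Since $\mathcal S$ is independent of $(X,F,Z)$, inequality (5) gives

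$$I(Xv;\mathcal S,F,Z)\le\frac B{N-1}.$$

By the entropy power inequality,

$$\mathcal N(Y|\mathcal S,F,Z)\ge s'e^{-2B/(M(N-1))}+\nu s,$$

whereas $\mathcal N(Y)=s'+\nu s$. Consequently,

$$I(\mathcal S;\hat{\mathcal S})\le I(\mathcal S;Y|F,Z)\le\frac M2\log\frac{s'+\nu s}{s'e^{-2B/(M(N-1))}+\nu s}.$$

The right side does not decrease when $s'$ is replaced by $s$. This gives the middle term of (13). Convexity of the exponential gives $(e^{-t}+\nu)/(1+\nu)\ge e^{-t/(1+\nu)}$, and hence the last inequality in (13).

It remains to bound $I(\mathcal S;\hat{\mathcal S})$ from below. Let $\mathcal T$ be a fixed set of size $s$. Any $k$ given indices lie in $\mathcal S$ with probability at most $K^{-k}$, so

$$\mathrm EK^{|\mathcal S\cap\mathcal T|}=\mathrm E\prod_{j\in\mathcal T}\big(1+(K-1)1_{j\in\mathcal S}\big)\le2^s .$$

The variational formula for relative entropy, with the test function $|\hat{\mathcal S}\cap\mathcal S|\log K$, now shows that $I(\mathcal S;\hat{\mathcal S})$ is at least the left side of (13). ∎

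The output of a successful decoder can be padded or trimmed to size $s$, after which $\mathrm E|\hat{\mathcal S}\cap\mathcal S|=(1-o(1))s$. Thus (13) proves the negative statements of Theorems 2(b) and 3.

### C. Achievability

*Proof of the positive part of Theorem 2(b).* Choose $\beta'<\beta$ with $\Gamma'=\Gamma(\delta,\beta')>1$, and put $\kappa=e^{-\beta'/\delta}$. Write $G=\sqrt{1-\kappa}\,V+\sqrt\kappa\,V'$ with independent standard Gaussian matrices. Then

$$I(G;V)=\tfrac12MN\log(1/\kappa)=(1+o(1))\beta'Ns\log K$$

and

$$\frac{u-\mu s\mathbf 1}{\sqrt{1-\kappa}}=V1_{\mathcal S}+\xi .$$

Here $\xi$ is Gaussian and independent of $V$. Its entries have variance $s\omega^2$, where $\omega^2=(\kappa+\nu)/(1-\kappa)$.

Decode by least squares over all sets of size $s$. The error analysis is a standard union bound, compare [14], [15]. For a competitor $\mathcal S'$ with $|\mathcal S'\setminus\mathcal S|=k$, put

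$$y'=\xi+V1_{\mathcal S\setminus\mathcal S'},\qquad g=V1_{\mathcal S'\setminus\mathcal S}.$$

Let $\varphi_a$ be the centered Gaussian density on $\mathbb R^M$ with covariance $aI$. Conditionally on $\xi$ and $V_{\mathcal S}$, Markov's inequality gives

$$\Pr\big[\|y'-g\|\le\|\xi\|\big]\le\frac{\mathrm E_g\varphi_{s\omega^2}(y'-g)}{\varphi_{s\omega^2}(\xi)}=\frac{\varphi_{s\omega^2+k}(y')}{\varphi_{s\omega^2}(\xi)}.$$

There are only $2^s=e^{o(M)}$ vectors $y'$, including $\xi$. By chi-square concentration, w.h.p. all of them satisfy $\|y'\|^2/(s\omega^2+k)=M+o(M)$. By concavity of the logarithm, the bound then becomes

$$e^{o(M)}\Big(1+\frac k{s\omega^2}\Big)^{-M/2}\le e^{o(M)}\big(1+\omega^{-2}\big)^{-Mk/(2s)}=e^{o(M)}K^{-\Gamma'k}.$$

For each $k$ there are at most $(2e)^sK^k$ competitors. Since $\Gamma'>1$, the sum over $k\ge\varepsilon s$ tends to zero for every $\varepsilon>0$.

Finally, represent $V$ as a function of $(G,Z')$ as in Section II-B. By Markov's inequality, the values $z'$ with $H(V|Z'=z')\le\beta Ns\log K$ have probability bounded away from zero. The expected fraction of errors tends to zero, so it does so for a suitable choice of such values. Fixing them gives the required description $F$. ∎

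### D. Evaluation of the Pruned Network

*Proof of the positive part of Theorem 3.* The weights (14) are conditional means of the affinities. They fit (7) with

$$\chi=1,\qquad\rho^2=\frac{\varphi(g_p)^2}{p(1-p)}<1 .$$

Choose $\delta>(1+\nu)/\rho^2=1+\omega^2$. Then (8) gives $c^2=\omega^2/(\delta-1)<1$. By Theorem 1, the equilibrium satisfies

$$\|x-(1-c)1_{\mathcal S}\|^2=o(s),\qquad\|x\|_1=(1+o(1))s .$$

The level in (15) therefore tends to $(1-c)^2/2$, which lies strictly between $0$ and $1-c$. Each wrong decision contributes at least a fixed amount to the squared distance. Hence there are only $o(s)$ of them.

The network stores only the positions with $G_{ij}>g_p$. With $H_2$ the binary entropy in nats, its memory is

$$MNH_2(p)=2\delta H_2(p)\,Ns\log K .$$

Thus it attains every

$$\beta>(1+\nu)\,\frac{2H_2(p)}{\rho^2}.\tag{16}$$

As $p\to0$, the Gaussian tail gives $\varphi(g_p)/p\sim g_p\sim\sqrt{2\log(1/p)}$. Hence $\rho^2\sim2p\log(1/p)\sim2H_2(p)$, and the right side of (16) tends to $1+\nu$. ∎

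The factor by which (16) exceeds the limit is already moderate for mild pruning:

| Pruning ratio $1-p$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $2H_2(p)/\rho^2$ | 2.18 | 1.90 | 1.56 | 1.39 |

The limit also applies to the number of synapses. A wiring of density at most $p\le1/2$ with $n$ fixed weight levels has memory at most $MN(H_2(p)+p\log n)$. For fixed $n$, the second term is negligible as $p\to0$. Let $d=pM$ be the number of synapses per neuron, and let first the size grow and then $p$ tend to zero. To first order, the threshold for success is

$$\log\binom Md=(1+\nu)\log\binom Ns .$$

Keeping the strongest synapses reaches this threshold. No other choice of synapses, weights or readout improves on it.

## VI. Application: Non-Negative Sparse Approximation

The second application is the comparison which [1] carried out by simulation.

### A. Model Description

We return to the model of Section III, with arbitrary bounded amplitudes and sub-Gaussian entries. By Theorem 1, the squared error of the network at equilibrium is $\|x_0\wedge c\|^2+o(s)$. Its competitor solves (2) with the same weights and may choose $\alpha$ after seeing $x_0$ and all of the data.

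**Theorem 4.** *Under the assumptions of Theorem 1, let $\varepsilon>0$. Then w.h.p., for all $\alpha\ge0$ simultaneously, every minimizer $x_\alpha$ of (2) satisfies*

$$\|x_\alpha-x_0\|^2\ge\|x_0\wedge c\|^2-\varepsilon s .$$

### B. Comparison with NNBPDN

*Proof of Theorem 4.* The case $\alpha=0$ follows from Theorem 1. For $\alpha>0$, comparison with an NNLS minimizer $\hat x$ gives $\|x_\alpha\|_1\le\|\hat x\|_1=O(s)$. We may assume $\|x_\alpha-x_0\|^2\le s$, since otherwise the claim holds. Put $b=b(x_\alpha)$ and fix a large $\zeta_0$.

*Large offset, $|b|>\zeta_0\sqrt s$.* By (3) and a union bound, w.h.p. all submatrices of $V$ with $s$ columns have norm $O(\sqrt M)$. By (4), the residual is therefore

$$r=-b\mathbf 1+r',\qquad\|r'\|\le C\theta s,$$

where $C$ does not depend on $\zeta_0$. The KKT conditions of (2) provide a number $\lambda$ such that $v_j^Tr\le\lambda$ for all $j$, with equality on the support of $x_\alpha$.

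Apply Lemma 2(i) with $\tau=1/4$ to the two vectors $q=\pm\mathbf 1/\sqrt M$, and use the one whose sign is opposite to that of $b$. For $\zeta_0\ge5C$,

$$\lambda\ge r^TVw\ge\tfrac34\theta|b|\sqrt M-\tfrac54C\theta^2s\ge\tfrac12\theta|b|\sqrt M .$$

On the other hand, $\mathrm E\|V_{\mathcal S}^T\mathbf 1\|^2=sM$ implies

$$\|V_{\mathcal S}^Tr\|\le|b|\,o(\theta\sqrt{sM})+2C\theta s\sqrt M .$$

The number of non-zero entries of $x_\alpha$ in $\mathcal S$ is thus at most

$$\|V_{\mathcal S}^Tr\|^2/\lambda^2\le s\big(o(1)+4C/\zeta_0\big)^2 .$$

The amplitudes are bounded, so a large $\zeta_0$ gives $\|x_\alpha-x_0\|^2\ge(1-\varepsilon)s$, which suffices.

*Small offset, $|b|\le\zeta_0\sqrt s$.* By (10), $\mathbf 1^Tx_\alpha=\ell+O(\sqrt s)$, where $\ell$ is of order $s$. Take $\varepsilon'$ from Lemma 3(b) for a small accuracy $\varepsilon_1$. Choose a finite grid in $[-\zeta_0,\zeta_0]$ such that, for every such $b$, some grid point $\zeta$ satisfies

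$$|b-\zeta\sqrt s|\sqrt M\le\varepsilon'\theta s/4 .$$

W.h.p., Lemma 3 holds at all grid points, with $\varepsilon'/4$ in part (a).

Rescale the corresponding $x^*$ by a factor $1+O(s^{-1/2})$ to a vector $x'$ with the same sum as $x_\alpha$. This changes $Vx^*$ by $o(\theta s)$. The vectors $x'$ and $x_\alpha$ have the same penalty and the same offset, so $\|r(x_\alpha,b)\|\le\|r(x',b)\|$. Replacing $b$ by $\zeta\sqrt s$ on both sides gives

$$\|r(x_\alpha,\zeta\sqrt s)\|\le R+\tfrac34\varepsilon'\theta s+o(\theta s).$$

Hence $(x_\alpha,\zeta\sqrt s)$ is $\varepsilon'$-admissible, and Lemma 3(b) yields

$$\|x_\alpha-x_0\|\ge\|x_0\wedge c_\zeta\|-\sqrt{\varepsilon_1s}.$$

Since $c_\zeta\ge c$, the claim follows for small $\varepsilon_1$. ∎

### C. Relation to Existing Work

For unlimited memory and $\nu>0$, (1) reduces to the known measurement threshold $2s\log(N/s)/\log(1+1/\nu)$ [14], [15]. For single patterns, the trade-off between storage and identification was determined in [16], [17]. Theorem 2 treats superpositions of many patterns. There a joint description could exploit combinations of columns, and (5) shows that this gains nothing.

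The positions of large Gaussian samples are known to form an optimal message for estimating a correlation [18], [19]. The same effect lies behind (16). A communication cost proportional to the dimension appears in correlation testing [20]. Sufficient conditions for recovery with perturbed or sparsified matrices are given in [21], [22]. To our knowledge, the sharp memory limit for sparse recovery and its attainment by a pruned network are new.

Regarding NNLS, [2]–[4] show that non-negativity can replace regularization up to constants. Exact errors are known for centered Gaussian matrices. For $\ell_1$-constrained least squares with the true radius, they match the optimally tuned Lasso at small noise [23]. For NNLS, they are available when $M>N/2$ [24]. Theorems 1 and 4 treat positive, non-Gaussian and mismatched weights with $M\ll N$. They also cover the trajectory of the network.

## VII. Conclusion

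We determined the memory needed to identify sparse mixtures from Gaussian measurements. Its least value is $(1+\nu)N\log\binom Ns$ to first order, and a pruned NNLS network approaches it without knowing the sparsity or the noise level. For sub-Gaussian weights, the network converges in bounded time to a soft-thresholded copy of the signal. An $\ell_1$ penalty cannot lower its error to first order.

Apart from (13), these statements are asymptotic, and they allow a vanishing fraction of wrong components. The sharp memory limit is proved for Gaussian affinities and equal amplitudes. Attaining it uses the baseline in (14), whereas pruning to exactly zero is covered only under condition (9). The memory limit for other affinity laws, in particular heavy-tailed ones, remains open.

## Appendix: Entropy Inequality Derivation

We prove (5) by the semigroup method of [9], [10]. Let $X'$ be an independent standard Gaussian matrix, and put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}X'$. For $t>0$, the density $f_t$ of $X_t$ relative to the Gaussian law is positive and has bounded derivatives. De Bruijn's identity states that

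$$D(X)=\int_0^\infty\mathrm E\|\nabla\log f_t(X_t)\|_F^2\,dt .$$

For a fixed unit vector $v$, the vector $X_tv$ is the same evolution started from $Xv$. Its relative density is

$$g_t(y)=\mathrm Ef_t\big(yv^T+X'(I-vv^T)\big).$$

Differentiation gives

$$\nabla\log g_t(X_tv)=\mathrm E\big[\nabla\log f_t(X_t)\,v\ \big|\ X_tv\big].$$

By Jensen's inequality and de Bruijn's identity for $Xv$,

$$D(Xv)\le\int_0^\infty\mathrm E\|\nabla\log f_t(X_t)\,v\|^2\,dt .$$

Averaging over $v$ with $\mathrm E\,vv^T=I/n$ yields (5).
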